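# No Sampling Rule Dominates: Condition-Number Separations for Gap Sampling in Conditional Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic dual coordinate ascent (SDCA) with line search trains conditional random fields (CRFs) at a linear rate. Le Priol et al. (2018) showed that sampling the $n$ examples in proportion to their duality gaps improves the guaranteed rate by a factor between $1$ and $n$. We show that the actual iteration counts obey no such comparison.

For even $n$ and condition number $\kappa\ge Cn\log n$, we construct a CRF on which uniform sampling reaches relative accuracy $\epsilon$ in $O(n\log(1/\epsilon))$ updates, while gap sampling needs $\Omega(\kappa\log(1/\epsilon))$. This is the most that its upper bound allows. On a second CRF the roles are exchanged. These bounds hold with probability $0.9$, from the recommended initialization, for $\exp(-e^{c\kappa/n})\le\epsilon\le\kappa^{-C}$.

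With two examples, the same separation holds between any two distinct rules that are monotone and symmetric functions of the ratio of the gaps. It also holds between uniform sampling and the stale gap sampling used in practice, in favor of the former.

## 1 INTRODUCTION

SDCA (Shalev-Shwartz and Zhang, 2016) updates the dual variables of one training example at a time. Le Priol et al. (2018) adapted it to CRFs, where one call to the marginalization oracle is enough to run an exact line search. They also proposed to draw each example with probability proportional to its duality gap.

Their analysis favors this choice. With condition number $\kappa$, uniform sampling is guaranteed to remove a fraction $1/(n+\kappa)$ of the expected dual suboptimality at each step. For gap sampling the guaranteed fraction is $\chi^2/(n+\kappa)$, where $\chi^2\in[1,n]$ measures how uneven the gaps are. In this sense gap sampling dominates uniform sampling.

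Both guarantees come from a small fixed step size, and the line search often does much better. One would therefore like to compare the algorithms themselves. Is gap sampling ever much slower than uniform sampling? Is its advantage limited to a factor $n$? Does mixing in uniform draws make it safe? We show that the ratio of the iteration counts can be of order $\kappa$ in either direction, already for $n=2$, and that mixing does not prevent it.

**Contributions.** All our lower bounds cover a number of iterations that is exponential in $\kappa/n$.

- For two examples, take any two distinct rules that are monotone and symmetric functions of the ratio of the current gaps. We build a CRF on which the first converges at a rate independent of $\kappa$ and the second at rate $O(1/\kappa)$ (Theorem 1). Every such rule guarantees rate $\Omega(1/\kappa)$, so the lower bound is tight.
- For two examples, the practical rule with stale gaps and 20% of uniform draws can be $\Omega(\kappa)$ times slower than uniform sampling (Theorem 2).
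- For even $n$ and $\kappa\ge Cn\log n$, the complexity $(n+\kappa)\log(1/\epsilon)$ of gap sampling is attained on a problem that uniform sampling solves in $O(\log(1/\epsilon))$ epochs. The converse also holds (Theorem 3).

**Related work.** Gap sampling was introduced for block-coordinate Frank-Wolfe by Osokin et al. (2016). Their sublinear bounds, and those of Perekrestenko et al. (2017), can be worse than the uniform bounds by a power of $n$. Those are comparisons between upper bounds. Csiba et al. (2015) and Dünner et al. (2017) analyze other adaptive rules.

In the linear regime, the comparisons of Nutini et al. (2015) for greedy coordinate descent favor adaptivity. So do those of Gower et al. (2019) for exact projection steps on linear systems, where sampling in proportion to the available progress at least doubles the guaranteed rate.

Arjevani et al. (2016) and Hannah et al. (2018) give lower bounds for SDCA with uniform sampling. The closest separation between two orders on a single instance is due to Sun and Ye (2021): cyclic coordinate descent can be slower than randomized coordinate descent by a factor of order $n^2$. We know of no earlier separation between gap sampling and uniform sampling that is linear in $\kappa$ at fixed $n$.

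Our construction uses the two-step zigzag of steepest descent (Akaike, 1959). It is known that disturbing this zigzag can help (Raydan and Svaiter, 2002), and that well-chosen long block steps can beat exact block minimization (Peng and Yin, 2024). In our example the line search chooses the steps, and the sampling rule decides whether they stay long. The probabilistic tool is exponential drift analysis (Hajek, 1982).

**Outline.** Section 2 fixes the setting and Section 3 states the theorems. Section 4 gives the construction and its interpretation. Section 5 discusses the scope of the results. Appendix A contains the proofs.

## 2 SDCA FOR CONDITIONAL RANDOM FIELDS

### 2.1 SETTING

We follow Le Priol et al. (2018). Example $i$ has corrected features $\psi_i(y)=F(x_i,y_i)-F(x_i,y)$, so that $p(y\mid x_i;w)\propto\exp(-w^\top\psi_i(y))$. The primal and dual objectives are

$$
\mathcal P(w)=\frac\lambda2\|w\|^2-\frac1n\sum_i\log p(y_i\mid x_i;w),\qquad
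\mathcal D(\alpha)=-\frac\lambda2\|\hat w(\alpha)\|^2+\frac1n\sum_iH(\alpha_i),
$$

where $\hat w(\alpha)=\frac1{\lambda n}\sum_i\mathbb E_{y\sim\alpha_i}\psi_i(y)$ and $H$ is the entropy. Let $R=\max_{i,y}\|\psi_i(y)\|^2$. The condition number is $R/\lambda$. We always take $\lambda=1/n$.

By SDCA we mean their Algorithm 2. It stores the clique marginals $\mu_i$ of each $\alpha_i$. After drawing $i$, it computes the marginals of $p(\cdot\mid x_i;\hat w(\alpha))$. It then moves $\mu_i$ toward them, with the step size in $[0,1]$ that maximizes $\mathcal D$. The block gaps are

$$g_i=D_{KL}\big(\alpha_i\,\|\,p(\cdot\mid x_i;\hat w(\alpha))\big),$$

and their mean is the duality gap.

We use their initialization. It mixes the uniform distribution, with a fixed weight $\varepsilon_0\in(0,1)$, and the point mass on the true labeling. Let $h_t$ be the random dual suboptimality after $t$ updates, and let $T(\epsilon)=\min\{t:h_t\le\epsilon h_0\}$.

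Our CRFs have only unary features, and each node has its own label set. The cliques are single nodes. Inserting a node with a single label between consecutive nodes gives a chain with the same iterates.

### 2.2 SAMPLING RULES

Uniform sampling uses $p_i=1/n$, and gap sampling uses $p_i\propto g_i$. For $n=2$ we consider a larger family. A **gap rule** draws example 1 with probability

$$\pi\Big(\frac{g_1}{g_1+g_2}\Big),$$

where $\pi:[0,1]\to[0,1]$ is nondecreasing and $\pi(1-x)=1-\pi(x)$. This family contains uniform sampling, gap sampling, all their mixtures, sampling by a positive power of the gaps, and choosing the largest gap. Two gap rules are **distinct** if they differ on a set of positive measure.

The **stale rule** is the variant that Le Priol et al. (2018) compare with other methods. It keeps a record $\tilde g_i$ of the gap of example $i$ just before its latest update, with positive initial values. It draws $i$ with probability $0.2/n+0.8\,\tilde g_i/\sum_j\tilde g_j$.

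Uniform sampling, gap sampling and all gap rules satisfy $\sum_ip_ig_i\ge\frac1n\sum_ig_i$. If $R/\lambda\le\kappa$, the ascent lemma (Le Priol et al., 2018, Appendix F) therefore gives, for each of them,

$$\mathbb E h_t\le\Big(1-\frac1{n+\kappa}\Big)^th_0.\tag{1}$$

## 3 THEOREMS

Throughout, $c$ and $C$ are positive constants that depend only on $\varepsilon_0$ and on the two rules being compared. Their values may change from line to line.

**Theorem 1 (No gap rule dominates another).** *Let $\pi$ and $\pi'$ be distinct gap rules. For every $\kappa\ge C$ there is a CRF training set with two examples, six weights, at most $C$ labels per node and $R/\lambda\le\kappa$, on which SDCA behaves as follows.*

*(a) Under $\pi$, there is an event $G$ with $\Pr(G)\ge1-Ce^{-c\kappa}$ such that*

$$\mathbb E[h_t\mathbf 1_G]\le Ce^{-ct}h_0\qquad\text{for all }t.$$

*(b) Under $\pi'$, with probability at least $0.99$,*

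$$\min\{h_t,\ \mathcal P(w^{(t)})-\mathcal P(w^\star)\}\ge\kappa^{-C}e^{-Ct/\kappa}h_0\qquad\text{for all }t\le e^{c\kappa}.$$

*When the rules are uniform sampling and gap sampling, in either order, three labels per node suffice.*

The two rules can be arbitrarily close. For instance, raising the fraction of exact gap sampling from 80% to 81% gains a factor $\Omega(\kappa)$ on one training set and loses it on another. By (1), the exponent in (b) is optimal up to a constant.

**Theorem 2 (Stale gaps).** *Statements (a) and (b) of Theorem 1 also hold when $\pi$ is uniform sampling and $\pi'$ is replaced by the stale rule.*

At any given iterate, the expected progress of the stale rule is at least one fifth of that of uniform sampling. It loses a factor $\kappa$ because it leads the algorithm to worse iterates.

**Theorem 3 (Many examples).** *Let $n$ be even and $\kappa\ge Cn\log n$. There is a CRF training set with $n$ examples, at most three labels per node and $R/\lambda\le\kappa$ such that, whenever $\exp(-e^{c\kappa/n})\le\epsilon\le\kappa^{-C}$, each of the bounds*

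$$T_{\rm uniform}(\epsilon)\le Cn\log(1/\epsilon),\qquad T_{\rm gap}(\epsilon)\ge c\kappa\log(1/\epsilon)$$

*holds with probability at least $0.9$. There is another such training set on which the two rules are exchanged.*

The true speedup from gap sampling can thus be $O(n/\kappa)$ or $\Omega(\kappa/n)$, while the factor $\chi^2$ always lies in $[1,n]$.

## 4 THE TRAINING SET

### 4.1 A THRESHOLD BETWEEN THE TWO RULES

Distinct gap rules differ at a common point of continuity $x_0\in(0,1)$. By symmetry we may assume $\pi(x_0)<\pi'(x_0)$. Continuity and monotonicity give numbers $0<N_-<N_+$ and $0<q_-<q_+<1$ with the following properties.

- **(F)** If $g_1\le N_+g_2$, then $\pi$ draws example 2 with probability at least $q_+$.
- **(S)** If $g_1\ge N_-g_2$, then $\pi'$ draws example 2 with probability at most $q_-$.

A node with $J$ wrong labels starts with error probability $p(J)=\varepsilon_0J/(J+1)$. Define

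$$\nu(J)=1+(1-p(J))\log\frac{J(1-p(J))}{p(J)}=1+(1-\varepsilon_0)\Big(1+\frac1y\Big)\log(1+y),$$

where $y=(J+1)(1-\varepsilon_0)/\varepsilon_0$. We have $\nu(J)>1$ and $\nu(J)\sim(1-\varepsilon_0)\log J$. The ratios $\nu(J)/\nu(J')$ are therefore dense in $(0,\infty)$.

Fix a rational $N\in(N_-,N_+)$. Choose $J_u,J_v$ so that $\nu_u=\nu(J_u)$ and $\nu_v=\nu(J_v)$ satisfy

$$q_*:=\frac{\nu_u}{S}\in(q_-,q_+),\qquad S:=(1+N)\nu_v.\tag{2}$$

For uniform and gap sampling we can be explicit. The function $(1+1/y)\log(1+y)$ is increasing, and it grows by a factor less than $3/2$ from $y$ to $3y/2$. Hence $1<\nu(2)/\nu(1)<3/2$.

- To make uniform sampling the fast rule, take $(N,J_u,J_v)=(3,2,1)$. Then $q_*\in(1/4,1/2)$.
- To make gap sampling the fast rule, take $(N,J_u,J_v)=(1/3,1,2)$. Then $q_*\in(1/2,3/4)$.

In both cases (F), (S) and (2) hold with $N_\pm$ close enough to $N$.

For Theorem 2 we take $N=1$, $N_+=2$, $q_+=1/2$ and $q_*\in(0.48,0.5)$. We will not need (S) in that case.

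### 4.2 A FOUR-DIMENSIONAL MODEL

Example 1 owns the coordinates $(u_1,v_1)$ and example 2 owns $(u_2,v_2)$. For $x=(u_1,v_1,u_2,v_2)$, define

$$x^\top Qx=\nu_u(u_1^2+u_2^2)+(a_1u_1-a_2u_2)^2+\nu_v(v_1^2+v_2^2)+(b_1v_1-b_2v_2)^2.$$

Given a large constant $A$ and a large integer $M$, the positive coefficients are fixed by

$$\nu_u+a_1^2=A,\qquad a_2^2=Ma_1^2,\qquad \nu_v+b_2^2=\nu_u+a_2^2=:B,\qquad b_1^2=Nb_2^2.$$

Put $K=\nu_v+b_1^2$. Then $K=\Theta(M)$ and $K/B\to N$ as $M\to\infty$. Example 1 has the unequal curvatures $A$ and $K$. Both curvatures of example 2 equal $B$, so one line search solves it.

After minimizing over example 2, the curvatures of $u_1$ and $v_1$ become

$$S_u=A-\frac{a_1^2a_2^2}B=\nu_u\Big(1+\frac{a_1^2}B\Big)\to q_*S,\qquad
S_v=K-\frac{b_1^2b_2^2}B=\nu_v\Big(1+\frac{b_1^2}B\Big)\to S.$$

Appendix A.1 realizes this model, to any inverse polynomial precision, as the dual of a CRF with $R=\Theta(K)$.

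### 4.3 INTERPRETATION

This subsection is informal. Suppose that example 2 has just been solved. The gradient of example 1 is then $(S_uu_1,S_vv_1)$. Set

$$X=\Big(\frac{S_uu_1}{S_vv_1}\Big)^2,\qquad Z=\frac KX.\tag{3}$$

When $1\ll Z\ll K$, the line search on example 1 takes a step of about $1/Z$. This is far longer than the safe step $1/K$. It reduces $u_1$ by a fraction $q_*S/Z$ and $v_1$ by a fraction $S/Z$. It also overshoots the block optimum of $v_1$, and leaves $g_1\approx Ng_2$.

The next draw decides what becomes of this overshoot. If example 2 is drawn, $v_2$ follows $v_1$ and the progress is kept. If example 1 is drawn again, a short step moves $v_1$ back and only the progress on $u_1$ remains.

If the first outcome has probability $q$, each long step changes $Z$ by about $2S(q_*-q)$ on average. So **the inverse step size is a random walk whose drift is set by the sampling rule**. For $q>q_*$ the steps stay of constant length. For $q<q_*$ they shrink to order $1/K$.

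## 5 DISCUSSION

Our results are consistent with the dominance proved by Le Priol et al. (2018), which orders two upper bounds. They show that this order cannot be extended to the iteration counts on each problem. With two examples it fails by a factor of order $\kappa$, for every pair of distinct gap rules.

The line search is responsible for the fast rate. On our two-example training sets, exact maximization over the sampled block gives $h_t\ge c\kappa^{-1}e^{-Ct/\kappa}h_0$ in every order (Appendix A.5). Searching along a single direction can thus be $\Omega(\kappa)$ times faster than solving each block.

The examples are worst cases and do not predict behavior on natural data. The two curvatures of example 2 are tuned to agree, and the optimum is polynomially close to the initialization. Our lower bounds stop at an exponential horizon and say nothing about the limit $t\to\infty$. For $n>2$ we only compare uniform sampling with exact gap sampling. Extending Theorem 3 to mixtures and to stale gaps remains open.

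## References

- H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 1959.
- Y. Arjevani, S. Shalev-Shwartz and O. Shamir. On lower and upper bounds in smooth and strongly convex optimization. *JMLR*, 2016.
- D. Csiba, Z. Qu and P. Richtárik. Stochastic dual coordinate ascent with adaptive probabilities. *ICML*, 2015.
- C. Dünner, T. Parnell and M. Jaggi. Efficient use of limited-memory accelerators for linear learning on heterogeneous systems. *NIPS*, 2017.
- R. M. Gower, D. Molitor, J. Moorman and D. Needell. Adaptive sketch-and-project methods for solving linear systems. arXiv:1909.03604, 2019.
- B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Adv. Appl. Probab.*, 1982.
- R. Hannah, Y. Liu, D. O'Connor and W. Yin. Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786, 2018.
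- R. Le Priol, A. Piché and S. Lacoste-Julien. Adaptive stochastic dual coordinate ascent for conditional random fields. *UAI*, 2018. arXiv:1712.08577.
- J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. *ICML*, 2015.
- A. Osokin, J.-B. Alayrac, I. Lukasewitz, P. Dokania and S. Lacoste-Julien. Minding the gaps for block Frank-Wolfe optimization of structured SVMs. *ICML*, 2016.
- L. Peng and W. Yin. Block acceleration without momentum: on optimal stepsizes of block gradient descent for least-squares. *ICML*, 2024.
- D. Perekrestenko, V. Cevher and M. Jaggi. Faster coordinate descent via adaptive importance sampling. *AISTATS*, 2017.
- M. Raydan and B. F. Svaiter. Relaxed steepest descent and Cauchy-Barzilai-Borwein method. *Comput. Optim. Appl.*, 2002.
- S. Shalev-Shwartz and T. Zhang. Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *Math. Program.*, 2016.
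- R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Math. Program.*, 2021.

## A PROOFS

The parameters are chosen in the following order, each one large in terms of the previous ones.

1. The constants of Section 4.1, and the constants $I,\eta$ of Lemma 7. They depend only on the rules and on $\varepsilon_0$.
2. The curvature $A$. We put $\delta=2S/A$ and assume $\delta\le1/10$.
3. A constant $L$.
4. The initial value $Z_0$ of $Z$, also a constant.
5. The integer $M$, and with it $K\ge L^2$.

Finally, the precision $\xi$ is a sufficiently high negative power of $K$.

The symbol $\mathcal E$ denotes any quantity bounded in absolute value by $K^C\xi$, with $C$ independent of $\xi$. We may thus assume $|\mathcal E|\le K^{-10}$ at each occurrence. The symbol $o(1)$ denotes a quantity that tends to zero as $L\to\infty$, uniformly in $K\ge L^2$ and in the states considered.

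### A.1 REALIZING THE MODEL AS A CRF

**Lemma 4 (Embedding).** *For every unit vector $\hat x\in\mathbb R^4$ there is a training set with two examples, six weights, at most $\max(J_u,J_v)+1$ labels per node and $R=\Theta(K)$, with the following properties. The iterates of SDCA are described by $x\in\mathbb R^4$. The optimum is $x=0$, and the initial point is a positive multiple of $\hat x$. Write $f=n(\mathcal D^\star-\mathcal D)$ and $r=\nabla f$.*

*(i) On a ball around $0$ that contains every searched segment, $\nabla^2f-Q$ is diagonal with entries $O(\xi)$.*

*(ii) The search direction in each coordinate $k$ of the sampled example is $-\vartheta_kr_k$, with $\vartheta_k=1+O(\xi)$.*

*(iii) The gaps are $g_i=\frac12(1+O(\xi))(r_{u_i}^2+r_{v_i}^2)$.*

*Proof.* Each coordinate $k\in\{u_1,v_1,u_2,v_2\}$ is a group of $M_k$ identical nodes in the corresponding example. Take $M_{u_1}=M$, $M_{u_2}=1$, and fixed integers with $M_{v_2}/M_{v_1}=N$. A node of group $k$ has $J_k\in\{J_u,J_v\}$ wrong labels, according to the letter of $k$. Set

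$$p_k=p(J_k),\qquad\omega_k=\sqrt{M_kp_k(1-p_k)}.$$

Let $e_u,e_v$ and the four vectors $e_k$ form an orthonormal basis of $\mathbb R^6$. Define

$$z_{u_1}=a_1e_u,\quad z_{u_2}=-a_2e_u,\quad z_{v_1}=b_1e_v,\quad z_{v_2}=-b_2e_v.$$

The true label of a node has feature $0$. Every wrong label in group $k$ has feature $-F_k$, where

$$F_k=(z_k+\sqrt{s_k}\,e_k)/\omega_k,$$

and $s_k>0$ is chosen below.

The initialization and the oracle treat alike all nodes of a group, and all wrong labels of a node. An iterate is thus given by four error probabilities $m_k$, which start at $p_k$. We have $\hat w=\sum_kM_km_kF_k$.

Let $\Lambda_k(m)=\log(J_k(1-m)/m)$. This is the derivative of the entropy of a node. The oracle returns the error probability $\beta_k$ defined by $\Lambda_k(\beta_k)=\langle F_k,\hat w\rangle$.

For a small $\rho>0$, define

$$m_k^\star=p_k-\rho\,\omega_k\hat x_k/M_k,\qquad x_k=M_k(m_k-m_k^\star)/\omega_k.$$

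The initial point is then $x=\rho\hat x$. Differentiating $f$ gives

$$r_k=\omega_k\big(\Lambda_k(\beta_k)-\Lambda_k(m_k)\big),\qquad
\nabla^2f=\big(\langle z_k,z_l\rangle\big)_{k,l}+\operatorname{diag}\Big(s_k+\frac{p_k(1-p_k)}{m_k(1-m_k)}\Big).\tag{4}$$

The multiplicities satisfy $a_1\sqrt{M_{u_1}}=a_2\sqrt{M_{u_2}}$ and $b_1\sqrt{M_{v_1}}=b_2\sqrt{M_{v_2}}$. Hence $\sum_kM_kp_kz_k/\omega_k=0$. It follows that $r=0$ at $x=0$ if we choose

$$s_k=\frac{\omega_k}{M_km_k^\star}\Big(\omega_k\Lambda_k(m_k^\star)+\rho\Big\langle z_k,\sum_l\hat x_lz_l\Big\rangle\Big)=\nu(J_k)-1+O(K^C\rho).$$

This is positive for small $\rho$. At $x=0$ we have $\beta=m$, so the duality gap vanishes and $x=0$ is optimal.

By (4), $f$ is strongly convex with a constant modulus. It is also nonincreasing along the iterates. So every iterate satisfies $\|x\|,\|r\|\le K^C\rho$. Since $|\Lambda_k'|\ge4$, both $m_k$ and $\beta_k$ stay within $K^C\rho$ of $p_k$. Taking $\rho=\xi K^{-C}$ with a large enough exponent gives (i).

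The search direction is $M_k(\beta_k-m_k)/\omega_k$. The mean value theorem in (4), with $\Lambda_k'(m)=-1/(m(1-m))$, gives (ii). Group $k$ contributes $M_k$ times the divergence between the Bernoulli laws $m_k$ and $\beta_k$ to the gap. Its second-order Taylor formula gives (iii).

Finally, the two groups of an example have orthogonal features. Its squared radius is the sum of $M_k^2\|F_k\|^2$ over these groups, and each term is $\Theta(K)$. ∎

### A.2 ONE ROUND

Call a state **clean** if $u_1v_1\ne0$, $|r_{u_2}|\le K^2\xi|u_1|$ and $|r_{v_2}|\le K^2\xi|v_1|$.

By (i), $r=(Q+D)x$ with $D$ diagonal and of size $O(\xi)$. At a clean state we can eliminate $u_2$ and $v_2$ to get

$$r_{u_1}=(S_u+\mathcal E)u_1,\qquad r_{v_1}=(S_v+\mathcal E)v_1,\qquad g_2=\mathcal Eg_1,\qquad f\le\langle r,x\rangle\le C(u_1^2+v_1^2).\tag{5}$$

At every state, $f\ge c\|x\|^2$.

We choose $\hat x$ with $u_2=(a_1a_2/B)u_1$ and $v_2=(b_1b_2/B)v_1$, and with the ratio $u_1/v_1$ for which (3) gives $Z=Z_0$. The initial state is then clean.

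For a clean state, with $X$ and $Z$ as in (3), define

$$\gamma=\frac{X+1}{AX+K},\qquad\gamma'=\frac{X+1}{KX+A},\qquad\varphi=(1-\gamma A)(1-\gamma'A).$$

Direct calculation gives

$$\varphi=(1-\gamma K)(1-\gamma'K)\in\Big[0,\Big(\frac{K-A}{K+A}\Big)^2\Big],\qquad 1-\gamma K=-X(1-\gamma A),$$

$$\max\Big\{\frac1K,\frac1{A+Z}\Big\}\le\gamma\le\min\Big\{\frac1A,\frac1Z+\frac1K\Big\},\qquad\frac{\gamma'}\gamma\le\frac AK+\frac1X.\tag{6}$$

For $y\in\{A,K\}$, put $P_{2i}(y)=\varphi^i$ and $P_{2i+1}(y)=\varphi^i(1-\gamma y)$. These are the factors by which steepest descent with curvatures $A$ and $K$ multiplies the two gradient components. Set

$$\sigma_\ell=\frac{S_u}A\big(1-P_\ell(A)\big),\qquad\tau_\ell=\frac{S_v}K\big(1-P_\ell(K)\big).$$

Both lie in $[0,\delta]$.

**Lemma 5 (Round lemma).** *Start from a clean state with $(u_1,v_1)=(u,v)$, and let $U=(S_vv)^2/2$. After $\ell\ge0$ consecutive updates of example 1,*

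$$u_1=u(1-\sigma_\ell+\mathcal E),\qquad v_1=v(1-\tau_\ell+\mathcal E),\tag{7}$$

$$\begin{aligned}
g_1/U&=X\big(P_\ell(A)+\mathcal E\big)^2+\big(P_\ell(K)+\mathcal E\big)^2,\\
g_2/U&=X\Big(\frac{a_1a_2}A\Big)^2\big(1-P_\ell(A)+\mathcal E\big)^2+\Big(\frac{b_1b_2}K\Big)^2\big(1-P_\ell(K)+\mathcal E\big)^2.
\end{aligned}\tag{8}$$

*The errors are uniform in $X$ and $\ell$. One update of example 2 then gives a clean state.*

*Proof.* Let $(y_1,y_2)$ be the gradient of example 1, and put $\zeta=y_1^2/(y_1^2+y_2^2)$. By (5), the initial value of $\zeta$ is $X/(1+X)+\mathcal E$.

The Hessian within an example is diagonal. By (i) and (ii), one update therefore gives

$$y_1^+=y_1(1-\tilde\gamma\vartheta_1\tilde A),\qquad y_2^+=y_2(1-\tilde\gamma\vartheta_2\tilde K),\qquad\tilde\gamma=\frac{1+O(\xi)}{A\zeta+K(1-\zeta)},$$

where $\tilde A=A+O(\xi)$ and $\tilde K=K+O(\xi)$. The step $\tilde\gamma$ is below $1$, so the constraint of the line search is inactive.

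The optimality condition of the line search is $\vartheta_1y_1y_1^++\vartheta_2y_2y_2^+=0$. The two multipliers cannot both vanish, so neither does. This condition also gives $\zeta^+=1-\zeta+O(\xi)$.

Up to an error $\mathcal E$, each multiplier is a function of $\zeta\in[0,1]$ with size and Lipschitz constant at most $K^2$. So the $i$-th pair of updates multiplies each component by $\varphi+i\mathcal E$.

Evaluating the same pair at its own starting value of $\zeta$ shows that its multiplier has absolute value at most

$$\Big(\frac{K-A}{K+A}\Big)^2+\mathcal E\le1-\frac1K.$$

The product over $i$ pairs thus differs from $\varphi^i$ by $i^2(1-1/K)^{i-1}\mathcal E$, which is $\mathcal E$ uniformly in $i$. After $\ell$ updates the gradient of example 1 is

$$\big(S_uu\,(P_\ell(A)+\mathcal E),\ S_vv\,(P_\ell(K)+\mathcal E)\big).$$

Dividing the changes of this gradient by the curvatures $A+O(\xi)$ and $K+O(\xi)$ gives (7). The changes of $r_{u_2}$ and $r_{v_2}$ are exactly $-a_1a_2$ and $-b_1b_2$ times those of $u_1$ and $v_1$. With (iii), this gives (8).

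At this point $|r_{u_2}|\le CK|u_1|$ and $|r_{v_2}|\le CK|v_1|$. Both curvatures of example 2 are $B+O(\xi)$. Its update therefore multiplies each of its two gradient components by $O(\xi)$, and the new state is clean. ∎

We split the trajectory into **rounds**. A round starts at a clean state and consists of three parts:

1. zero or more updates of example 2, which keep the state clean and leave $u_1,v_1$ unchanged;
2. a run of $\ell\ge1$ updates of example 1;
3. one update of example 2.

Rounds end almost surely. This is clear for the stale rule, which gives each example probability at least $0.1$. A gap rule draws the larger gap with probability at least $1/2$. The larger gap is $g_1$ at a clean state by (5), and it is $g_2$ late in a long run by (8). We write $Z_m$ for the value of $Z$ after $m$ rounds.

Let $j=\lceil\ell/2\rceil$ and $W=\sum_{i<j}\varphi^i\ge1$. Summing the successive decrements of $P_\ell(A)$ gives

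$$S_u\gamma W\le\sigma_\ell\le S_u(\gamma+\gamma')W.\tag{9}$$

For odd $\ell$ we have $1-P_\ell(K)=1+\varphi^{j-1}(\gamma K-1)$. Hence

$$S_v\gamma\varphi^{j-1}\le\tau_\ell\le S_v\gamma\quad(\ell\text{ odd}),\qquad0\le\tau_\ell\le S_v/K\quad(\ell\text{ even}).\tag{10}$$

By (7), a round multiplies $Z$ by $\big((1-\tau_\ell)/(1-\sigma_\ell)\big)^2+\mathcal E$. This factor lies in $[1/2,2]$. The increment of $Z$ is

$$\Delta=2Z\,\Gamma\,(\sigma_\ell-\tau_\ell)+Z\mathcal E,\qquad\Gamma=\frac{1-(\sigma_\ell+\tau_\ell)/2}{(1-\sigma_\ell)^2}\in[1-3\delta,1+3\delta].\tag{11}$$

**Lemma 6 (Gaps during a run).**

*(a) If $Z\le K/L$, then $g_1\le(N+o(1))g_2$ after every odd number of updates of the run.*

*(b) Fix an integer $I$ and suppose $L\le Z\le K/L$. Then $Z\gamma=1+o(1)$ and $\varphi=1-o(1)$. After $\ell\le2I$ updates of the run,*

$$g_1=(1+o(1))UX\quad(\ell\text{ even}),\qquad g_1=(1+o(1))UX^2,\quad g_2=(1+o(1))\frac{UX^2}N\quad(\ell\text{ odd}).$$

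*Proof.* In both parts $X\ge L$ and $(b_1b_2/K)^2=1/N+o(1)$.

(a) For odd $\ell$ we have $P_\ell(K)=-XP_\ell(A)\le0$. Put $d=1-P_\ell(K)$, so that $d\ge\max\{1,|P_\ell(K)|\}$. We also have $1-P_\ell(A)\ge\gamma A\ge A/K$. Then (8) gives

$$g_1/U\le(1+2/X+\mathcal E)d^2+X\mathcal E,\qquad g_2/U\ge(1/N-o(1))d^2+X/K^2.$$

Comparing the two bounds term by term proves the claim.

(b) We have $\gamma K=(X+1)/(1+A/Z)=(1+o(1))X$. This gives $Z\gamma=1+o(1)$, and with (6) it gives $\varphi=1-o(1)$.

For $\ell\le2I$ it follows that $P_\ell(A)=1-O(\gamma)$. Also, $P_\ell(K)$ equals $1-o(1)$ for even $\ell$ and $-(1+o(1))X$ for odd $\ell$. The first term of $g_2/U$ in (8) is $O(XK\gamma^2)=O(X^2/Z)$, which is $o(1)X^2$. Substituting in (8) finishes the proof. ∎

### A.3 THE FAST RULE

*Proof of part (a) of Theorems 1 and 2.* Consider a round that starts with $Z\le K/L$, and condition on the past. By Lemma 6(a) and (F), the run stops after each odd update with probability at least $q_+$. Therefore

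$$\mathbb E\big[\varphi^{j-1}\mathbf 1_{\ell\text{ odd}}\big]=\sum_{i\ge0}\varphi^i\Pr(\ell=2i+1)\ge q_+\sum_{i\ge0}\varphi^i\Pr(j>i)=q_+\mathbb EW.$$

By (6), $\gamma'=o(1)\gamma$. Combining (9), (10) and (11) gives

$$\mathbb E\Delta\le2SZ\gamma\,\big((1+3\delta)q_*-(1-3\delta)q_++o(1)\big)\,\mathbb EW\le-cZ\gamma.$$

The last step uses $q_*<q_+$, with $A$ and then $L$ large enough.

We also have $|\Delta|\le CZ\gamma j$, $Z\gamma\le2$ and $\Pr(j>i)\le(1-q_+)^i$. The inequality $e^y\le1+y+y^2e^{|y|}$ then yields a constant $\theta>0$ such that

$$\mathbb Ee^{\theta\Delta}\le e^{-cZ\gamma}.\tag{12}$$

Let $G$ be the event that $Z_m\le K/L$ for all $m$. By (12), the process $e^{\theta Z_m}$, stopped when this bound first fails, is a supermartingale. The maximal inequality gives

$$\Pr(G^c)\le e^{\theta(Z_0-K/L)}\le Ce^{-cK}.$$

By (7) and (9), each round multiplies $u_1^2$ by at most $e^{-\gamma}$. By (6), $\gamma(1+Z)\ge1/A$. Until the stopping time, each round therefore multiplies the conditional expectation of $u_1^2e^{\theta Z}$ by at most

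$$e^{-\gamma-cZ\gamma}\le e^{-c}.$$

At a clean state with $X\ge L$, (5) gives $cu_1^2\le f\le Cu_1^2$. So after $m$ rounds, $\mathbb E[f\mathbf 1_G]\le Ce^{-cm}f_0$.

It remains to count updates. As long as $Z\le K/L$, the first two parts of a round have lengths with uniformly geometric tails, conditionally on the past. The probability that $G$ holds and the first $m$ rounds take more than $t$ updates is thus at most $C^me^{-ct}$.

Take $m=\lfloor c't\rfloor$ for a small constant $c'$. Since $f$ is nonincreasing, we get $\mathbb E[h_t\mathbf 1_G]\le Ce^{-ct}h_0$. Finally, $R=\Theta(K)$, so we can choose $M$ with $R/\lambda\le\kappa$ and $K=\Theta(\kappa)$. ∎

### A.4 THE SLOW RULE

Given an integer $I$, define the **score** of a round as

$$Y=q_*\min(j,I)-\mathbf 1_{\ell\text{ odd}}.$$

If the round starts with $L\le Z\le K/L$, then (9), (10), (11) and Lemma 6(b) give

$$\Delta\ge2S\big(Y-3\delta(I+1)-o(1)\big).\tag{13}$$

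**Lemma 7 (Positive drift).** *Consider either the rule $\pi'$, or the stale rule with $q_*\in(0.48,0.5)$. There are $I$ and $\eta>0$, independent of $A$, such that the following holds for large $L$. If a round starts with $2L\le Z\le K/(2L)$, then its score $Y$ and the score $Y'$ of the next round satisfy $\mathbb E[Y+Y']\ge\eta$, conditionally on the past.*

*Proof.* Both rounds start with $L\le Z\le K/L$, so Lemma 6(b) applies to both.

*The rule $\pi'$.* By Lemma 6(b) and (S), $\Pr(\ell=2i+1)\le q_-\Pr(j>i)$ for $i<I$. Moreover, $\Pr(j>I)\le\mathbb E\min(j,I)/I$. Summing these bounds gives

$$\Pr(\ell\text{ odd})\le(q_-+1/I)\,\mathbb E\min(j,I).$$

Choose $I$ so that $\eta:=q_*-q_--1/I$ is positive. Each of the two scores then has mean at least $\eta$.

*The stale rule.* Every score is at least $q_*-1\ge-0.52$. Call a round a *reset* if it begins with an update of example 2.

In a reset, the record $\tilde g_2$ is taken at a clean state. By (5) and Lemma 6(b), it is $o(1)\tilde g_1$ after each of the first $2I$ updates of the run. The run thus stops after each of these updates with probability $0.1+o(1)$.

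For a geometric $\ell$ with parameter $0.1$, we have $\mathbb Ej=100/19$ and $\Pr(\ell\text{ odd})=10/19$. Since $(48-10)/19=2$, a reset has mean score at least $1.9$ once $I$ and $L$ are large.

We now bound the probability that the second round is a reset. During the run of the first round, $\tilde g_2$ is fixed. For $i<I$, the record $\tilde g_1$ is $(1+o(1))UX$ after update $2i+1$, and $(1+o(1))UX^2$ after update $2i+2$. The stopping probability is smaller in the second case, so $\Pr(\ell=2i+1)\ge\Pr(\ell=2i+2)$. Hence

$$\Pr(\ell\text{ is odd and }\ell\le2I)\ge\tfrac12(1-0.9^{2I}).$$

On this event the round ends with $\tilde g_1=(1+o(1))UX$ and $\tilde g_2=(1+o(1))UX^2/N$. The next draw is then example 2 with probability $0.9-o(1)$. In all other cases this probability is at least $0.1$.

For large $I$ and $L$, the second round is thus a reset with probability at least $0.49$. We conclude that

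$$\mathbb E[Y+Y']\ge-0.52+0.49\cdot1.9-0.51\cdot0.52>0.1.\qquad∎$$

*Proof of part (b) of Theorems 1 and 2.* Choose $A$ and $L$ so that the terms $3\delta(I+1)+o(1)$ in (13) total at most $\eta/4$.

Suppose $2L\le Z_{2m}\le K/(2L)$. Then $Z_{2m+2}-Z_{2m}$ is at least $2S(Y+Y'-\eta/2)$. This variable is bounded, and its conditional mean is at least $S\eta$. So there are constants $\theta,c_1>0$ with

$$\mathbb E\big[e^{-\theta Z_{2m+2}}\mid\text{past}\big]\le e^{-c_1}e^{-\theta Z_{2m}}.$$

If instead $Z_{2m}>K/(2L)$, then $Z_{2m+2}\ge K/(8L)$.

Let $m_*$ be the first $m$ with $Z_{2m}<2L$, and put $E_m=\mathbb E[e^{-\theta Z_{2m}}\mathbf 1_{m\le m_*}]$. The two cases give $E_{m+1}\le e^{-c_1}E_m+e^{-\theta K/(8L)}$. Hence

$$E_m\le e^{-\theta Z_0-c_1m}+Ce^{-\theta K/(8L)}.$$

Set $c_2=\min\{c_1/(2\theta),1/(16L)\}$ and $c_3=\theta/(32L)$. Consider the event

$$Z_{2m}\ge2L+c_2\min(m,K)\qquad\text{for all }m\le e^{c_3K}.\tag{14}$$

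The first index at which (14) fails is at most $m_*$. By Markov's inequality, the probability of failure is at most

$$\sum_{m\le e^{c_3K}}e^{\theta(2L+c_2\min(m,K))}E_m\le Ce^{2\theta L}\big(e^{-\theta Z_0}+e^{-c_3K}\big).$$

Here $C$ does not depend on $Z_0$. Choosing $Z_0$ and then $K$ large makes this bound at most $0.01$.

Assume (14). A single round changes $Z$ by a factor at most $2$. By (6), the value of $\gamma$ after $m\le e^{c_3K}$ rounds is therefore at most $C/(1+m)+C/K$.

By (7) and (10), a round multiplies $|v_1|$ by at least $e^{-C\gamma}$. Within a round, $|v_1|$ stays above half of its starting value. At most $t$ rounds are completed in $t$ updates. For $t\le e^{c_3K}$ we obtain

$$\big(v_1^{(t)}\big)^2\ge c(1+t)^{-C}e^{-Ct/K}\big(v_1^{(0)}\big)^2\ge K^{-C}e^{-Ct/K}\big(v_1^{(0)}\big)^2,$$

where we used $1+t\le Ke^{t/K}$.

Initially $X\le K$, so (5) gives $h_0\le CK(v_1^{(0)})^2$. At all times, $h_t\ge c(v_1^{(t)})^2$. For the primal, note that

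$$w-w^\star=\sum_kx_k(z_k+\sqrt{s_k}\,e_k).$$

Strong convexity then gives $\mathcal P(w)-\mathcal P(w^\star)\ge\frac\lambda2s_{v_1}v_1^2$. Since $K=\Theta(\kappa)$, this proves (b). ∎

### A.5 EXACT BLOCK MAXIMIZATION

We justify the remark of Section 5. From a clean state, solving example 1 exactly multiplies $v_1$ by $1-S_v/K+\mathcal E$ and $u_1$ by $1-S_u/A+\mathcal E$, by (5). Solving it again changes nothing. Solving example 2 restores a clean state.

In every order of updates we thus have $|v_1^{(t)}|\ge e^{-Ct/K}|v_1^{(0)}|$. As above, this gives $h_t\ge cK^{-1}e^{-Ct/K}h_0$.

### A.6 MANY EXAMPLES

*Proof of Theorem 3.* Take the training set of Theorem 1 for uniform and gap sampling, in the desired order. Form $n/2$ copies of it with disjoint features. Since $\lambda n=1$, each copy has the same updates and gaps as before, and $n(\mathcal D^\star-\mathcal D)$ is the sum of the functions $f$ of the copies. Choose $K=\Theta(\kappa/n)$ with $R/\lambda\le\kappa$. By assumption, $K$ is at least a large multiple of $\log n$.

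Either algorithm can be simulated as follows. Draw an independent two-example trajectory for each copy. At each iteration, select a copy and advance its trajectory by one update. The copy is selected uniformly for uniform sampling, and in proportion to the sum of its two gaps for gap sampling. Below, $f_0$ is the initial value for one copy.

*The slow rule.* Each trajectory satisfies Theorem 1(b) with probability at least $0.99$. By Markov's inequality, at least half of them do so with probability at least $0.98$. After $t$ iterations, one of these copies has received at most $4t/n$ updates. Hence

$$h_t\ge\frac2nK^{-C}e^{-Ct/(nK)}h_0\qquad\text{whenever }4t/n\le e^{cK}.$$

Take $t=\lfloor c'nK\log(1/\epsilon)\rfloor$ with a small constant $c'$. The lower limit on $\epsilon$ keeps $t$ in the permitted range. The upper limit makes the right-hand side larger than $\epsilon h_0$. So $T(\epsilon)\ge c\kappa\log(1/\epsilon)$.

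*The fast rule.* Let $f_k$ be the value of a copy after $k$ of its own updates. Apply Theorem 1(a) and Markov's inequality to $\sum_ke^{ck/2}f_k\mathbf 1_G$. Except with probability $0.01/n+Ce^{-cK}$, the copy satisfies

$$f_k\le Cne^{-ck/2}f_0\qquad\text{for all }k.$$

By a union bound, all copies satisfy this with probability at least $0.98$. Condition on such trajectories.

By Lemma 4, the two gaps of a copy sum to at most $CK^2f$. Since $\epsilon\le\kappa^{-C}$, there is an integer $k_*$ with $\log n\le k_*\le C\log(1/\epsilon)$ such that, after $k_*$ or more updates, both the value and the total gap of a copy are at most $\epsilon f_0/2$. Call such a copy *finished*.

Under uniform sampling, a Chernoff bound shows that all copies are finished after $Cnk_*$ iterations, with probability at least $0.99$.

Under gap sampling, suppose $h_t>\epsilon h_0$. By weak duality, all the gaps sum to more than $\epsilon nf_0/2$. The finished copies hold at most half of this sum. The next iteration thus selects an unfinished copy with probability at least $1/2$, and this can happen at most $nk_*/2$ times. Hence $T(\epsilon)\le Cnk_*$ with probability at least $0.99$.

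In both cases, $T(\epsilon)\le Cn\log(1/\epsilon)$ with probability at least $0.9$. ∎
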